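\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\setlist[enumerate]{label=(\roman*)}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\cZ{\mathcal Z}\def\cP{\mathcal P}\def\cK{\mathcal K}\def\cD{\mathcal D}\def\cA{\mathcal A}
\def\eps{\varepsilon}\def\id{\mathrm{id}}\def\tb{\tau_{\mathrm{best}}}

\title{Polynomial Approximations for Stochastic Gradient Descent\\ and Saddle Escape Without Noise Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how stochastic gradient descent (SGD) with a small constant stepsize $\beta$ leaves a saddle point, from an arbitrary starting point and with no lower bound on its noise. Time is measured in units of $T=\beta^{-1}\log\beta^{-1}$ steps. For an analytic finite sum and a Morse--Bott saddle, we prove that if \emph{any} sequence of samples escapes within $KT$ steps, then a random sequence escapes within $C(K+1)T$ steps with high probability. This gives a necessary and sufficient condition for convergence in $O(T)$ steps from every initialization. For smooth losses we show that the escape time is deterministic on the scale $T$. We also show that one Lie bracket of $m$ sample gradients with a component of curvature $-\mu$ forces escape within about $mT/(2\mu)$ steps, and this constant is optimal. For Oja's iteration we find the exact length of the initial phase for every bounded data distribution. The proofs replace the diffusion limit by a polynomial in the samples.
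\end{abstract}

\section{Introduction}
Many estimation problems take the form
\[
\text{minimize }\ f(x)=\EE\,[f(x;\zeta)]\qquad\text{subject to }x\in M,
\]
where $f$ is nonconvex and one observes independent copies of $\zeta$. SGD takes a step of size $\beta$ along $-\nabla f(x;\zeta_n)$ for each new sample. A basic case is principal component analysis (PCA). There $M$ is the unit sphere, $f(v;Z)=-\frac12\langle v,Z\rangle^2$, and SGD is Oja's iteration \cite{oja}
\begin{equation}\label{oja}
v^{(n)}=\frac{(I+\beta Z_nZ_n^\top)v^{(n-1)}}{\|(I+\beta Z_nZ_n^\top)v^{(n-1)}\|}.
\end{equation}

Li, Wang, Liu and Zhang \cite{lwlz} described \eqref{oja} in three phases: escape from a saddle, a deterministic crossing, and fluctuation around the optimum. Their goal was a convergence rate that needs no condition on the initial point. Let $\lambda_i,e_i$ be the eigenvalues and eigenvectors of $\EE[ZZ^\top]$. A heuristic argument with an unstable Ornstein--Uhlenbeck process led them to predict that Phase I, started at $e_k$, lasts $T/(2(\lambda_1-\lambda_k))$ steps, where
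\[
T=\beta^{-1}L,\qquad L=\log\beta^{-1}.
\]

That argument needs \emph{excitation}: at the saddle, the gradient noise must have positive variance in an unstable direction. The escape guarantees for SGD from arbitrary starting points that we know of either assume excitation or inject noise to create it. But excitation is a property of the data, and it can fail. For PCA the relevant variance is $\EE[\langle Z,e_1\rangle^2\langle Z,e_k\rangle^2]$, which may vanish for sparse samples. SGD may then be trapped forever. It may also escape later, after the noise has reached the unstable direction through other coordinates. This paper determines when SGD escapes by its own noise, and how long it takes.

\paragraph{Our Contributions}
None of the following results assumes excitation or a random initialization.
\begin{enumerate}
\item \emph{A random data order is as good as the best one.} Consider an analytic finite sum near a Morse--Bott saddle. If some sequence of samples, chosen with full knowledge of the problem, escapes from $x$ in $KT$ steps, then SGD escapes from $x$ in $C(K+1)T$ steps (Theorem \ref{thm:best}). This characterizes initialization-free convergence (Corollary \ref{cor:global}).
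\item \emph{Phase I has a deterministic length.} For smooth losses the escape time concentrates at the minimum escape time over a class of balanced orders (Theorem \ref{thm:det}).
\item \emph{A H\"ormander-type criterion.} One Lie bracket of sample gradients with an unstable component suffices for escape from any strict saddle, with an optimal constant (Theorem \ref{thm:lie}).
\item \emph{Phase I of Oja's iteration for every bounded distribution.} Its length has a closed form (Theorem \ref{thm:oja}). The formula confirms the prediction of \cite{lwlz} under excitation. In dimension $d$ it can be $d-1$ times larger.
\end{enumerate}
The results are asymptotic as $\beta\to0^+$. Unspecified constants depend on the dimension and the data.

\paragraph{Related Literatures}
Kifer \cite{kifer} found the logarithmic exit time from a saddle for nondegenerate diffusions. Bakhtin \cite{bakhtin} and Yang, Hu and Li \cite{yhl} treated chains of saddles. The classical avoidance theorems \cite{pemantle,bd} assume excitation, as do their refinements \cite{rt}, where the variance may be summed over several steps. Rates with explicit dimension dependence are known under injected noise \cite{ge,jin}, dispersive noise \cite{flz}, or correlated negative curvature \cite{dklh}. The last condition corresponds to the case $m=1$ of Theorem \ref{thm:lie}.

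Stable manifold arguments give avoidance for gradient descent \cite{lee}, and recently for stochastic methods without excitation \cite{qmmz}. A theorem that allows zero noise must exclude some initial points. Those points and their neighbors are our subject.

The closest predecessor of Theorem \ref{thm:lie} is due to Bedrossian, Blumenthal, Callis and Liss \cite[Lemma 2.1]{bbcl}. They prove a logarithmic exit estimate near unstable equilibria for a class of hypoelliptic diffusions. Our chains may have finitely supported transitions, our brackets need not span the space, and we obtain the optimal constant. We know of no predecessor of Theorem \ref{thm:best}, or of Theorem \ref{thm:det} for arbitrary degenerate noise.

\paragraph{More Literatures}
Oja's iteration from a random start is well understood; see \cite{jain,gkty,dey}. Invariant sets that trap SGD in neural networks are studied in \cite{ckyg}.

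Our proofs borrow several tools. We use the algebra of iterated sums \cite{det}, and the anticoncentration obtained by combining the invariance principle \cite{moo} with the Carbery--Wright inequality \cite{cw}. The words that produce Lie brackets are Mal'cev's \cite{malcev}. Ascending chains of ideals are a standard tool for analytic dynamics \cite{ny}, and comparing two runs near a saddle is in the spirit of \cite{jin}.

\paragraph{Organization}
\S\ref{sec:set} gives the setting. \S\ref{sec:poly} states the approximation theorem on which the paper rests. \S\ref{sec:phase} applies it to Phase I and to global convergence, and \S\ref{sec:rem} concludes. Proofs are in Appendix \ref{app:proofs} and examples are in Appendix \ref{app:misc}.

\section{Settings}\label{sec:set}
Let $f$ be a smooth function on a Riemannian manifold $M$. Put $b=-\nabla f$ and let $\phi_t$ be the flow of $b$. The samples $\zeta_1,\zeta_2,\dots$ are i.i.d.\ random vectors with compact support $\cZ$. The algorithm is
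\[
X_0=x,\qquad X_n=F_{\zeta_n}(X_{n-1}).
\]

\begin{assumption}\label{assu}
In local coordinates $F_z(x)=x+\beta G(x,z,\beta)$, where $G$ is jointly $C^\infty$ for $z$ in a closed ball containing $\cZ$ and $\beta$ near $0$. Moreover:
\begin{enumerate}
\item the vector fields $g_z=G(\cdot,z,0)$ satisfy $\EE\,g_\zeta=b$;
\item for each $k$, $\partial_\beta^kG(x,z,0)$ is a polynomial in $z$, of degree bounded independently of $x$.
\end{enumerate}
\end{assumption}

Assumption \ref{assu} is in force throughout, and it does not depend on the chart. It holds for every smooth finite sum $f=N^{-1}\sum_if_i$: let $\zeta$ be a uniform basis vector of $\RR^N$ and $G=-\sum_iz_i\nabla f_i$. The same encoding covers minibatches. It also covers random reshuffling, with one epoch as a step and $Nf$ in place of $f$. Finally, it holds for \eqref{oja} with any bounded distribution.

An \emph{order} is any sequence $\omega\in\cZ^{\mathbb N}$; repetitions are unrestricted. We write $X_n^\omega$ for the iterates it produces from $x$. For a finite word $w$, the map $F_w$ applies the letters of $w$ from left to right. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-\beta^\kappa$ for all $\beta<\beta_0$, where $\kappa,\beta_0>0$ do not depend on $x$. Thus $x$ may depend on $\beta$. We put $\ell_0=\lceil1/\beta\rceil$.

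\section{A Theory of Polynomial Approximation for SGD}\label{sec:poly}
In this section $M=\RR^d$, the function $G$ and all its derivatives are bounded, and $b$ need not be a gradient. Local questions reduce to this case by multiplying $G$ by a cutoff in a chart. A compact $M$ reduces to it by embedding $M$ in Euclidean space and extending $G$ through a tubular neighborhood. We put $\Lambda=3+\sup\|\partial_xG\|$.

\subsection{Balanced Orders}
A \emph{centered monomial} is a monomial in $z$ minus its expectation. Fix $\theta_0\le1/20$ such that $g_z$ has degree at most $1/\theta_0$ in $z$.

\begin{definition}
Let $0<\theta\le\theta_0$. An order $\omega$ is \emph{$\theta$-balanced} if
\begin{equation}\label{bal}
\Big|\sum_{n_1<\dots<n_k\text{ in }I}\psi_1(\omega_{n_1})\cdots\psi_k(\omega_{n_k})\Big|\le\beta^{-k(1/2+\theta)}
\end{equation}
for all $1\le k\le1/\theta$, all centered monomials $\psi_i$ of degree at most $1/\theta$, and all intervals $I\subset[1,\beta^{-2}]$ of at most $\ell_0$ integers. \emph{Balanced} means $\theta_0$-balanced.
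\end{definition}

The condition says that the fluctuations of $\omega$ are not much larger than those of a random order. It becomes stronger as $\theta$ decreases.

\begin{lemma}\label{lem:bal}
Fix $\theta\le\theta_0$ and $C>0$. For small $\beta$:
\begin{enumerate}
\item The random order is $\theta$-balanced with probability at least $1-\beta$.
\item If $\zeta$ is uniform on a finite set, every concatenation of permutations of that set is $\theta$-balanced.
\item If $\omega$ is $\theta/2$-balanced and $w$ has at most $C\beta^{-1/2}$ letters, then $w\omega$ is $\theta$-balanced.
\item If $w$ consists of $k\le\ell_0$ consecutive letters among the first $\beta^{-2}$ of a balanced order, then $\|F_w-\phi_{\beta k}\|_{C^1}\le\beta^{2/5}$.
\end{enumerate}
\end{lemma}

\subsection{The Onset of Randomness}
The next theorem says that a run of SGD becomes random at a deterministic time. Before that time, all balanced orders give nearly the same trajectory. At that time, the random trajectory is already spread out.

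\begin{theorem}\label{thm:onset}
Let $K>0$ and $0<\eps\le1/30$. There are $\theta,\kappa>0$ such that, for all small $\beta$ and every $x$, some deterministic integer $n^*$ has the following properties.
\begin{enumerate}
\item $|X_n^\omega-X_n^{\omega'}|\le\beta^\eps$ for all $n\le n^*$ and all $\theta$-balanced $\omega,\omega'$.
\item If $n^*<KT$, then $\sup_{x'}\PP\big(|X_{n^*}-x'|\le\beta^{3\eps}\big)\le\beta^\kappa$.
\end{enumerate}
\end{theorem}

The proof shows that, up to time $n^*$, the iterate is very close to a polynomial of bounded degree in the samples. For this polynomial, the maximum over balanced orders, the $L^2$ norm and the typical value agree up to small powers of $\beta$. We never need to know which of its terms carries the noise, so no nondegeneracy is required.

\section{Global Analysis of Phase I}\label{sec:phase}
\subsection{The Escape Time Is Deterministic}
A \emph{strict saddle} is a critical point $p$ whose Hessian has a negative eigenvalue. It is \emph{Morse--Bott} if the nearby critical points form a manifold whose tangent space is the kernel of the Hessian. This includes nondegenerate saddles and all saddles of PCA.

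Near a Morse--Bott saddle there are coordinates $(y,s,u)$ centered at $p$, along the flat, stable and unstable directions, with the following properties (see \S\ref{app:det}). The critical set is $\{s=u=0\}$, and $f\ge f(p)$ on $\{u=0\}$. For some $\gamma>0$,
\begin{equation}\label{chart}
b_s|_{s=0}=0,\quad b_u|_{u=0}=0,\quad|b_y|\le C|s||u|,\quad\partial_sb_s\le-\gamma,\quad\partial_ub_u\ge\gamma,
\end{equation}
where the last two inequalities are between quadratic forms.

Let $U=\{|y|,|s|,|u|\le\rho\}$ and $U'=\{|y|,|s|,|u|<\rho'\}$. We fix $\rho\le1/2$ small enough, then $\rho'$ small enough, then $\eta>0$ small enough. For $x\in U'$ the \emph{escape time} of an order is
\[
\tau(\omega)=\min\{n:\ X_0^\omega,\dots,X_n^\omega\in U,\ \ f(X_n^\omega)\le f(p)-\eta\},
\]
with $\min\emptyset=\infty$. We write $\tau$ for the escape time of the random order.

\begin{theorem}\label{thm:det}
Let $p$ be a Morse--Bott saddle and $K,\delta>0$. There is $\theta>0$ such that the deterministic number
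\[
N_1(x)=\min\{\tau(\omega):\omega\text{ is $\theta$-balanced}\}
\]
has the following property. For every $x\in U'$, w.h.p.\ $\tau\ge N_1(x)$. If $N_1(x)\le KT$, then also w.h.p.\ $\tau\le N_1(x)+\delta T$.
\end{theorem}

By Lemma \ref{lem:bal}(ii), sampling with replacement is therefore never slower, on the scale $T$, than a schedule that passes through the data in epochs. This holds however the permutations are chosen.

\subsection{Random Orders Match the Best Order}
An unrestricted order is much more powerful than a balanced one. For instance, it can follow a single sample gradient for a macroscopic time. Put
\[
\tb(x)=\min\{\tau(\omega):\omega\in\cZ^{\mathbb N}\}.
\]
Our main result is that, for analytic losses, this power gains little.

\begin{theorem}\label{thm:best}
Let $\zeta$ be uniform on a finite set, let $p$ be a Morse--Bott saddle, and let $G(x,z,\beta)$ be real-analytic in $(x,\beta)$ near $(p,0)$ for each $z\in\cZ$. There is a constant $C$ such that, for every fixed $K\ge0$ and every $x\in U'$,
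\[
\tb(x)\le KT\qquad\Longrightarrow\qquad\tau\le C(K+1)T\quad\text{w.h.p.}
\]
\end{theorem}

The constant $C$ depends on neither $K$ nor $x$. The theorem is false for $C^\infty$ losses, and $K+1$ cannot be replaced by $K$; see Appendix \ref{app:misc}.

\subsection{Lie Brackets and Global Convergence}
We next give a sufficient condition that involves only finitely many derivatives at the saddle. A \emph{bracket of length $m$} is a vector field $[g_{z_1},[g_{z_2},\dots,[g_{z_{m-1}},g_{z_m}]\dots]]$ with $z_i\in\cZ$. For $m=1$ it is $g_{z_1}$. In the next theorem the saddle may be degenerate and the losses need only be smooth.

\begin{theorem}\label{thm:lie}
Let $-\mu<0$ be an eigenvalue of the Hessian at a critical point $p$. Suppose that some bracket of length $m$, evaluated at $p$, has a nonzero component in its eigenspace. Then for every $\delta>0$ there is a ball $W$ around $p$ such that, from every $x\in W$, w.h.p.\ SGD leaves $W$ within
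\[
\Big(\frac m{2\mu}+\delta\Big)T\quad\text{steps}.
\]
\end{theorem}

For every $m$ there is an example that attains the constant $m/(2\mu)$ (Appendix \ref{app:misc}).

Say that SGD \emph{converges globally} if the following holds. For each open set $O$ that contains all critical points with positive semidefinite Hessian, there is $C$ such that, from every $x\in M$, w.h.p.\ SGD enters $O$ within $CT$ steps.

\begin{corollary}\label{cor:global}
Let $M$ be compact.
\begin{enumerate}
\item Let $f$ be analytic or Morse--Bott. If every strict saddle satisfies the hypothesis of Theorem \ref{thm:lie} for some $m$ and $\mu$, then SGD converges globally.
\item Let $f$ be Morse--Bott, $\zeta$ uniform on a finite set, and the updates analytic. Then SGD converges globally if and only if each strict saddle admits a $K$ with $\sup_{x\in U'}\tb(x)\le KT$ for all small $\beta$.
\end{enumerate}
\end{corollary}

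\subsection{Crossing Time and Finite-Sample Bound for Oja's Iteration}
Let $Z\in\RR^d$ be bounded with support $\cZ$. Let $\Sigma=\EE[ZZ^\top]$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. Let $V_0$ be the smallest $\Sigma$-invariant subspace containing $v^{(0)}$. Let $V_{k+1}$ be the smallest $\Sigma$-invariant subspace containing $V_k$ and $zz^\top V_k$ for all $z\in\cZ$. Define
\[
m_i=\min\{k:\lambda_i\text{ is an eigenvalue of }\Sigma|_{V_k}\}\in\{0,\dots,d-1,\infty\}.
\]
Thus $m_i$ counts how many times the noise must act before it reaches the eigenvalue $\lambda_i$. Call the data \emph{indecomposable} if $\cZ$ is not contained in $V\cup V^\perp$ for any subspace $V$ other than $0$ and $\RR^d$.

\begin{theorem}\label{thm:oja}
\begin{enumerate}
\item Fix $v^{(0)}$. If $m_1=\infty$, then $\langle e_1,v^{(n)}\rangle=0$ for all $n$. Otherwise let
\[
t_1=\max_{i\ge2}\frac{(m_1-m_i)_+}{2(\lambda_1-\lambda_i)}.
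\]
As $\beta\to0^+$ and $n/T\to t\in(0,\infty)$, the overlap $\langle e_1,v^{(n)}\rangle^2$ tends in probability to $0$ if $t<t_1$, and to $1$ if $t>t_1$.
\item We have $m_1<\infty$ for every $v^{(0)}$ if and only if the data are indecomposable. In that case, given $K,\alpha>0$, there is $C$ such that for small $\beta$, every $v^{(0)}$ and each $\ell_0\le n\le KT$, with probability at least $1-\alpha$,
\[
\tan^2\angle(v^{(n)},e_1)\le C\big(\beta+\beta^{1-d}e^{-2(\lambda_1-\lambda_2)\beta n}\big).
\]
\end{enumerate}
\end{theorem}

If $v^{(0)}=e_k$ with $k\ge2$ and $\EE[\langle Z,e_1\rangle^2\langle Z,e_k\rangle^2]>0$, then $m_1=1$ and $t_1=1/(2(\lambda_1-\lambda_k))$, as predicted in \cite{lwlz}. Given $n$ samples from an indecomposable distribution, the stepsize
\[
\beta=\frac{d\log n}{2(\lambda_1-\lambda_2)n}
\]
gives $\sin^2\angle(v^{(n)},e_1)=O_\PP(\log n/n)$, uniformly over initial vectors.

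\section{Concluding Remarks}\label{sec:rem}
\noindent\textbf{Crossing Time Comparison.} In \cite{lwlz}, Phases I and III each take $T/(2(\lambda_1-\lambda_2))$ steps from the worst saddle. That calculation uses Gaussian-like fourth moments, as a footnote there points out. Under boundedness and an eigengap alone, Phase I can be $d-1$ times longer even when it ends. For $d\ge4$, the stepsize $\log n/((\lambda_1-\lambda_2)n)$ can then return a vector asymptotically orthogonal to $e_1$.

\medskip\noindent\textbf{Open Questions.} The constant in Theorem \ref{thm:best} comes from a Noetherian argument and is not effective. It would be useful to bound it for specific models. We have also not treated decreasing stepsizes or a dimension that grows as $\beta\to0^+$.

\appendix
\section{Proofs of Results}\label{app:proofs}
The constants $c,C>0$ may change between lines and never depend on $\beta$, $x$ or the order. All statements are for small $\beta$.

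\subsection{Analysis of Balanced Orders}
\begin{proof}[Proof of Lemma \ref{lem:bal}]
Write $S_k$ for the sum in \eqref{bal}, with $S_0=1$ and $S_{-1}=0$.

(i) As a function of the right endpoint of $I$, $S_k$ is a martingale with increments bounded by $C|S_{k-1}|$. Burkholder's and Minkowski's inequalities give $\|S_k\|_r\le C_{k,r}\ell_0^{k/2}$ for every $r\ge2$. Apply Markov's inequality with $r$ large, and a union bound over the $O(\beta^{-3})$ intervals.

(ii) The partial sums of each $\psi_i(\omega_n)$ are bounded. Summation by parts in $n_k$ gives
\[
\max|S_k|\le C(\max|S_{k-1}|+\ell_0\max|S_{k-2}|),
\]
so $|S_k|\le C\ell_0^{\lfloor k/2\rfloor}$.

(iii) Splitting $I$ at the end of $w$ bounds $|S_k|$ by $C\sum_{j=0}^k\beta^{-j/2}\beta^{-(k-j)(1+\theta)/2}$.

(iv) Write $G=b(x)+\sum_a\psi_a(z)c_a(x)+O(\beta)$ with finitely many centered monomials $\psi_a$. The increments of $c_a(X_n)$ are $O(\beta)$. Summation by parts therefore gives $\beta\sum_n\psi_a(\omega_n)c_a(X_{n-1})=O(\beta^{1/2-\theta_0})$ over at most $\ell_0$ steps. Gronwall's inequality gives the $C^0$ bound. The same argument applied to the pair $(X_n,\partial_xX_n)$ gives the $C^1$ bound.
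\end{proof}

Fix $0<\sigma\le1/20$, and put $\ell=\lceil\beta^{\sigma-1}\rceil$ and $h=\beta\ell$. Divide an initial segment of the integers into at most $\beta^{-2\sigma}$ \emph{blocks} with lengths in $[\ell,2\ell]$. If $n$ is the $j$th element of a block $I$, put $t(n)=j/|I|$. A \emph{block sum} of degree $k$ is
\[
S_I=\sum_{n_1<\dots<n_k\text{ in }I}\ \prod_{i=1}^kt(n_i)^{a_i}\psi_i(\zeta_{n_i}),
\]
where the $a_i\ge0$ are integers and the $\psi_i$ are centered monomials. Let $\cP(D,R)$ be the linear span of $1$ and all products of block sums over distinct blocks, with total degree at most $D$ and all $a_i,\deg\psi_i\le R$. Its elements are functions of the order.

\begin{lemma}\label{lem:poly}
Fix $D,D',R\ge1$.
\begin{enumerate}
\item $\cP(D,R)\cdot\cP(D',R)\subset\cP(D+D',R')$, where $R'$ depends only on $D,D',R$.
\item Let $\omega$ be $\theta$-balanced with $\theta\le\min(\sigma,1/D,1/R)$. Then block sums of degree $k$ in $\cP(D,R)$ satisfy $|S_I(\omega)|\le C\beta^{-k(1/2+\theta)}$, and
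\[
|Q(\omega)|\le\beta^{-3D\sigma}\|Q\|_2\qquad\text{for all }Q\in\cP(D,R).
\]
\item For nonzero $Q\in\cP(D,R)$ and $\delta>0$, $\ \PP(|Q|\le\delta\|Q\|_2)\le C\delta^{1/D}+C\delta^{-3}\ell^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Multiply two sums over the same block, and split the result according to the relative positions and coincidences of their indices. At a coincidence, $\psi\psi'$ is a constant plus a combination of centered monomials. An index carrying a constant can be summed out between its neighbors. By the formula for sums of powers, this gives a polynomial of bounded degree in their positions.

(ii) On a block, $t(n)^a$ is a convex combination of the indicators $1\{n\ge n'\}$. So $S_I$ is a convex combination of unweighted sums with constraints $n_i\ge n_i'$. Cutting $I$ at the points $n_i'$ writes each of these as a sum of at most $(k+1)^k$ products of sums of the form \eqref{bal}, with total degree $k$. This proves the first bound.

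Now choose a basis $(\varphi_a)$ of the centered polynomials of degree at most $R$ on $\cZ$, orthonormal for the law of $\zeta$. Write
\begin{equation}\label{hoeff}
Q=\sum_{k\le D}\ \sum_{n_1<\dots<n_k}\ \sum_{a_1,\dots,a_k}q(n,a)\prod_i\varphi_{a_i}(\zeta_{n_i}),\qquad\|Q\|_2^2=\sum q(n,a)^2.
\end{equation}
Group the terms into \emph{cells} by fixing $k$, the $a_i$, and the block containing each $n_i$. There are at most $C\beta^{-2D\sigma}$ cells. On a cell, $q$ is a polynomial of bounded degree in $t(n_1),\dots,t(n_k)$. Let $|q|$ be its largest coefficient in absolute value.

The positions in a cell form a grid in a product of simplices. Convergence of Riemann sums and equivalence of norms in finite dimension give
\begin{equation}\label{cell}
\sum_{\text{cell}}q^2\ge c\,\ell^k|q|^2.
\end{equation}
By the first bound, the cell contributes to $Q(\omega)$ at most
\[
C|q|\beta^{-k(1/2+\theta)}\le Ch^{-D/2}\beta^{-D\theta}\Big(\sum_{\text{cell}}q^2\Big)^{1/2}.
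\]
Cauchy--Schwarz over the cells gives $|Q(\omega)|\le C\beta^{-5D\sigma/2}\|Q\|_2$.

(iii) Let $\|Q\|_2=1$. The \emph{influence} of $n$ is the sum of $q^2$ over the terms of \eqref{hoeff} that contain $n$. Each cell has at most $C\ell^{k-1}$ such terms. By \eqref{cell}, every influence is at most $C/\ell$.

Let $Q'$ be \eqref{hoeff} with the $\varphi_a(\zeta_n)$ replaced by independent standard Gaussians. A finite bounded orthonormal family is hypercontractive, so the invariance principle \cite[Theorem 3.18]{moo} applies. It states that, for $C^3$ functions $\Psi$,
\[
|\EE\Psi(Q)-\EE\Psi(Q')|\le C\|\Psi'''\|_\infty(\text{largest influence})^{1/2}.
\]
The Carbery--Wright inequality \cite{cw} states that $\PP(|Q'|\le\delta)\le CD\delta^{1/D}$ for a Gaussian polynomial of degree at most $D$ and unit $L^2$ norm. Take $1_{[-\delta,\delta]}\le\Psi\le1_{[-2\delta,2\delta]}$ with $|\Psi'''|\le C\delta^{-3}$.
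\end{proof}

Let $F_I$ be the composition of the updates in a block $I$ of length $\ell$. In the next lemma it is essential that the degree $3A$ does not depend on $\sigma$.

\begin{lemma}\label{lem:block}
Let $A\ge1$ be an integer. There are $R$ and $\theta$, a deterministic map $\bar F$, and random maps $E_I$ with these properties.
\begin{enumerate}
\item $\bar F=\id+hb+O(h^2)$ in every $C^r$ norm.
\item At each point, $E_I$ and all its derivatives have coordinates in $\cP(3A,R)$.
\item On $\theta$-balanced orders, $\|E_I\|_{C^r}\le C_r\beta^{1/3}$ for every $r$, and $\|F_I-\bar F-E_I\|_\infty\le C\beta^A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\cK_z\varphi=\varphi\circ F_z$ and write $\cK_z=1+\beta\cD_z$. Then $\cD_z\varphi(x)=\int_0^1D\varphi(x+t\beta G)G\,dt$. Numbering the block from $1$ to $\ell$, we have $F_I=\cK_{\zeta_1}\cdots\cK_{\zeta_\ell}\id$. With $k_1=\lceil A/\sigma\rceil$,
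\[
F_I=\id+\sum_{k=1}^{k_1}\beta^k\sum_{n_1<\dots<n_k}\cD_{\zeta_{n_1}}\cdots\cD_{\zeta_{n_k}}\id+O(h^{k_1+1}).
\]
To bound the remainder, group the omitted terms by their $k_1+1$ largest indices. The earlier factors recombine into operators $\cK_z$, which do not increase the supremum norm. The remainder is thus $O(h^{k_1+1})=O(\beta^A)$.

Replace each $\cD_{z_1}\cdots\cD_{z_k}\id$ by its Taylor polynomial of degree $A$ in $\beta$, at a total cost $O(\beta^A)$. By Assumption \ref{assu}(ii), the result is a polynomial in $z_1,\dots,z_k$ whose coefficients have bounded derivatives in $x$. Split each monomial in $z_i$ into its mean and its centered part.

Consider a term with $j$ centered factors, and sum out its other $k-j$ indices. The number of placements is a product of binomial coefficients of the gaps. This is a polynomial in the remaining $t(n_i)$ with coefficients $O(\ell^{k-j})$. The term therefore becomes a finite sum of expressions $h^{k-j}\beta^jS_I\,c(x)$, where $S_I$ has degree $j$ and $c$ is deterministic with bounded derivatives.

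The identity and the terms with $j=0$ form $\bar F$. Choose $R$ to cover all the exponents that occur, and then $\theta$ small. By Lemma \ref{lem:poly}(ii), a term of degree $j$ is $O(\beta^{j/3})$ in every $C^r$ norm on $\theta$-balanced orders. Let $E_I$ collect the terms with $1\le j\le3A$, and discard the rest.
\end{proof}

\subsection{Proof of Theorem \ref{thm:onset}}
\begin{proof}
Choose, in this order,
\[
A=\lceil\Lambda K\rceil+3,\quad J=\lceil3\Lambda K/\eps\rceil+1,\quad r=\lceil2A/\eps\rceil,\quad D=3Ar^J,\quad\sigma=\frac\eps{4D}.
\]
Use $B=\lceil KT/\ell\rceil\le\beta^{-2\sigma}$ blocks of length $\ell$. Let $E_j$ be the map of Lemma \ref{lem:block} for the $j$th block. Group the blocks into consecutive \emph{stretches} of $\lfloor\eps L/(2\Lambda h)\rfloor$ blocks, the last possibly shorter. There are at most $J$ stretches.

\emph{Step 1: polynomials $P_j$ that approximate $X_{j\ell}$.} Put $P_0=x$. On a stretch that starts at $j_0$, define for $\lambda\in[0,1]$
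\[
\xi_{j_0}(\lambda)=\EE P_{j_0}+\lambda(P_{j_0}-\EE P_{j_0}),\qquad
\xi_{j+1}(\lambda)=\bar F(\xi_j(\lambda))+\lambda E_{j+1}(\xi_j(\lambda)),
\]
and set $P_j=\sum_{k=0}^r\xi_j^{(k)}(0)/k!$.

The points $\xi_j(0)$ are deterministic. The derivative $\xi_j^{(k)}(0)$ is a polynomial of degree $k$, with deterministic coefficients, in $P_{j_0}-\EE P_{j_0}$ and the derivatives of the $E_i$ at those points. So each stretch multiplies the degree by at most $r$. By Lemma \ref{lem:poly}(i), all coordinates of all $P_j$ lie in $\cP(D,R)$ for some $R$ independent of $\beta$ and $x$. Now fix $\theta$ small enough for Lemmas \ref{lem:poly}(ii) and \ref{lem:block}.

\emph{Step 2: the error.} Fix a $\theta$-balanced order and a stretch with $|P_{j_0}-\EE P_{j_0}|\le\beta^\eps$. Put $\varrho_j=\beta^\eps e^{\Lambda h(j-j_0)}$, so $\varrho_j\le\beta^{\eps/2}$ on the stretch. We claim that
\[
|\xi_j^{(k)}(\lambda)|\le C_k\varrho_j^k\qquad(1\le k\le r+1,\ 0\le\lambda\le1).
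\]
Indeed, $\|E_j\|_{C^{r+1}}\le h\beta^\eps$, the derivatives of $\bar F$ of order at least two are $O(h)$, and $\|D\bar F+\lambda DE_j\|\le1+(\Lambda-1)h$. The chain rule and induction on $k$ give
\[
|\xi_{j+1}^{(k)}|\le(1+(\Lambda-1)h)|\xi_j^{(k)}|+C_kh\varrho_j^k
\]
for some $C_k\ge1$. The claim follows by induction on $j$. Taylor's theorem now yields $|\xi_j(1)-P_j|\le C\beta^{\eps(r+1)/2}\le C\beta^A$.

The sequence $\xi_j(1)$ starts at $P_{j_0}$ and follows the true block maps up to $C\beta^A$ per block. Those maps are $e^{\Lambda h}$-Lipschitz. Hence, if $|P_i-\EE P_i|\le\beta^\eps$ for all $i<j$, then
\begin{equation}\label{approx}
|X_{j\ell}-P_j|\le C(B+J)\beta^Ae^{\Lambda hB}\le\beta.
\end{equation}

\emph{Step 3: the time $n^*$.} Let $j^*$ be the first $j\le B$ with $\|P_j-\EE P_j\|_2\ge\beta^{2\eps}$, or $B$ if there is none. Put $n^*=j^*\ell$. For $i<j^*$, Lemma \ref{lem:poly}(ii) gives
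\[
|P_i(\omega)-\EE P_i|\le\beta^{-3\eps/4}\beta^{2\eps}=\beta^{5\eps/4}
\]
on every $\theta$-balanced order. So \eqref{approx} holds for all $j\le j^*$. Two such orders are therefore within $3\beta^{5\eps/4}$ of each other at the times $i\ell<n^*$. By Lemma \ref{lem:bal}(iv) they stay within $\beta^\eps$ during the next block. This proves (i).

If $n^*<KT$, then $j^*<B$, so some coordinate of $P_{j^*}$ has variance at least $\beta^{4\eps}/d$. Let $Q$ be that coordinate of $P_{j^*}-x'$. On a $\theta$-balanced order, $|X_{n^*}-x'|\le\beta^{3\eps}$ implies $|Q|\le2\beta^{3\eps}\le\beta^{\eps/2}\|Q\|_2$. Lemmas \ref{lem:poly}(iii) and \ref{lem:bal}(i) give (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}
We first recall the standard construction of the coordinates. Parametrize the critical manifold by $p(y)$. The strong stable and unstable manifolds of $p(y)$ have parametrizations $p(y)+\alpha^s(y,s)$ and $p(y)+\alpha^u(y,u)$, with $\alpha^s(y,0)=\alpha^u(y,0)=0$. Here $s$ and $u$ are coordinates in an eigenbasis of $Db(p)$. These maps come from the Lyapunov--Perron equation, by the implicit function theorem in a space of exponentially decaying paths. They are therefore jointly smooth, and analytic when $b$ is.

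In the chart $(y,s,u)\mapsto p(y)+\alpha^s(y,s)+\alpha^u(y,u)$, the sets $\{u=0\}$ and $\{s=0\}$ are invariant and $b_y$ vanishes on both. This gives \eqref{chart} on $2U$. Following the flow shows that $f\ge f(p)$ on $\{u=0\}$, and $f<f(p)$ on $\{s=0,u\ne0\}$. Hence, for small $\rho'$ and $\eta$, there is $c_0>0$ such that on $U$
\begin{equation}\label{levels}
\big(|s|\le2\rho'\text{ and }|u|\ge\rho/2\big)\ \Longrightarrow\ f\le f(p)-\eta\ \Longrightarrow\ |u|\ge c_0.
\end{equation}
We cut off $G$ outside $2U$, which does not change $\tau$. Write $X_n=(y_n,s_n,u_n)$.

\begin{lemma}\label{lem:box}
Fix $K$. For a balanced order started in $U'$ and all $k\le n\le\min(\tau,KT)$, we have $X_n\in U$ and
\begin{gather*}
|s_n|\le\rho'e^{-\gamma\beta n}+C\beta^{2/5},\qquad|u_k|\le e^{-\gamma\beta(n-k)}|u_n|+C\beta^{2/5},\\
|y_n-y_0|\le C\rho'|u_n|+\beta^{1/3}.
\end{gather*}
If $k\le KT$ and $|u_k|\ge\beta^a$ for a fixed $0<a<2/5$, then $\tau\le k+aT/\gamma$.
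\end{lemma}

\begin{proof}
Use time intervals of a fixed small length, during which the flow from $U$ stays in $2U$. By \eqref{chart}, the flow contracts $|s|$ and expands $|u|$ at rate at least $\gamma$, and moves $y$ at speed at most $C|s||u|$. Lemma \ref{lem:bal}(iv) adds an error $\beta^{2/5}$ per interval, and there are $O(L)$ intervals. Summing geometric series gives the three bounds as long as the iterates stay in $U$, with $C$ independent of $\rho'$.

For small $\rho'$ these bounds give $|y_n|\le\rho/2$ and $|s_n|\le2\rho'$. Steps have size $O(\beta)$, so the iterates cannot leave $U$ before $|u_n|\ge\rho/2$. By \eqref{levels} they cannot leave before $\tau$.

Finally, suppose $\tau>k+aT/\gamma$. Apply the second bound, with a larger $K$, at $n=\lfloor k+aT/\gamma\rfloor+1$. It gives $\beta^a\le\rho\beta^a+C\beta^{2/5}$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
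Apply Theorem \ref{thm:onset} with $\eps\le1/30$ so small that $4\eps\le\gamma\delta$ and $4\eps\le\gamma/(5\Lambda)$. The lower bound on $\tau$ is Lemma \ref{lem:bal}(i). Assume $N_1\le KT$.

Suppose first that $n^*\ge N_1$. An order attaining $N_1$ has $|u_{N_1}|\ge c_0$. By Theorem \ref{thm:onset}(i), every $\theta$-balanced order has $|u_{N_1}|\ge\beta^\eps$. Lemma \ref{lem:box} gives $\tau\le N_1+\delta T$.

Suppose next that $n^*<N_1$, so Theorem \ref{thm:onset}(ii) applies. Lemma \ref{lem:bal}(iv) gives $|X_n-\phi_{\beta n}(x)|\le C\beta^{2/5}e^{\Lambda\beta n}$ on balanced orders. At $n=n^*$ this bound must exceed $\beta^{3\eps}$, so $\beta n^*\ge L/(5\Lambda)$.

If the order is balanced, $\tau>n^*$ and $|u_{n^*}|<\beta^{4\eps}$, then Lemma \ref{lem:box} places $X_{n^*}$ within $\beta^{3\eps}$ of the deterministic point $(y_0,0,0)$. This has probability at most $\beta^\kappa$. So w.h.p.\ either $\tau\le n^*$ or $|u_{n^*}|\ge\beta^{4\eps}$. In both cases $\tau\le n^*+\delta T$.
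\end{proof}

\subsection{Proof of Theorem \ref{thm:best}}
\begin{proof}
We show that if any order escapes quickly, then so does a word of bounded length followed by the cyclic order. Theorem \ref{thm:det} then finishes the proof.

Label the samples $1,\dots,N$, and let $\Phi=F_N\circ\dots\circ F_1=\id+\beta Nb+O(\beta^2)$. Take $\rho$ so small that the updates extend holomorphically to the complex version of $2U$. We also require the last two inequalities of \eqref{chart} to hold there, for the real parts of the Hermitian forms.

Let $\cA$ be the ring of germs of real-analytic functions along $U$. Frisch's theorem \cite{frisch} states that this ring is Noetherian for every compact semianalytic set $U\subset\RR^d$. Hence the ring of formal series $\cA[[\beta]]$ is Noetherian.

The operator $\cK_i\varphi=\varphi\circ F_i$ acts on $\cA[[\beta]]$ by Taylor expansion in $\beta$, and so does $\cD_i=(\cK_i-1)/\beta$. Write $\varphi^{[q]}$ for the truncation of a series after the term $\beta^q$. For each fixed word $w=i_1\dots i_k$, uniformly on $U$,
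\begin{equation}\label{trunc}
(\cK_{i_1}\cdots\cK_{i_k}\varphi)^{[q]}=\varphi^{[q]}\circ F_w+O(\beta^{q+1}).
\end{equation}

\emph{Step 1: a formal stable manifold of $\Phi$.} We seek $H=\sum_{k\ge1}\beta^kH_k(y,s)$ with
\[
\Phi_u(y,s,H)=H\big(\Phi_y(y,s,H),\Phi_s(y,s,H)\big).
\]
The coefficients of $\beta$ agree because $b_u|_{u=0}=0$. The coefficient of $\beta^{k+1}$ gives the equation
\[
\partial_ub_u(y,s,0)\,H_k-\partial_sH_k\;b_s(y,s,0)=r_k,
\]
where $r_k$ is a polynomial in derivatives of $H_1,\dots,H_{k-1}$ and Taylor coefficients of $\Phi$. It is solved by
\[
H_k=\int_0^\infty Y_t\;r_k\circ\phi_t\,dt,\qquad\dot Y_t=-Y_t\,(\partial_ub_u)\circ\phi_t,\quad Y_0=I,
\]
with the flow restricted to $\{u=0\}$. This flow fixes $y$ and decreases $|s|$, also for complex points, and $\|Y_t\|\le e^{-\gamma t}$. By induction, every $H_k$ is holomorphic on the same complex domain $\{|y|,|s|<2\rho\}$. Thus $\Gamma=u-H$ has coordinates in $\cA[[\beta]]$.

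On the graph $\{\Gamma^{[q]}=0\}$ we have $\Gamma^{[q]}\circ\Phi=O(\beta^{q+1})$. Also $\partial_u(\Gamma^{[q]}\circ\Phi)=I+\beta N\partial_ub_u+O(\beta^2)$. Integrating in $u$ from the graph gives
\begin{equation}\label{expand}
|\Gamma^{[q]}\circ\Phi|\ge(1+\beta N\gamma/2)\,|\Gamma^{[q]}|-C_q\beta^{q+1}\qquad\text{on }U.
\end{equation}

\emph{Step 2: finitely many functions control all orders.} Let $\mathcal I_k$ be the ideal generated by the coordinates of $\cD_{i_1}\cdots\cD_{i_j}\Gamma$, over all words of length $0\le j\le k$. These ideals increase, so $\mathcal I_m=\mathcal I_{m+1}$ for some $m$. Let $V$ be the column of the listed generators of $\mathcal I_m$. Then $\cD_iV=M_iV$ for some matrices $M_i$ over $\cA[[\beta]]$, that is,
\[
\cK_iV=(I+\beta M_i)V.
\]
Put $\Lambda_1=1+\max_i\sup_U\|M_i|_{\beta=0}\|$. Neither $m$ nor $\Lambda_1$ depends on $K$. By \eqref{trunc}, along \emph{any} order that stays in $U$,
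\[
|V^{[q]}(X_{n+1})|\le(1+\Lambda_1\beta)|V^{[q]}(X_n)|+C_q\beta^{q+1},
\]
and therefore
\begin{equation}\label{gron}
|V^{[q]}(X_n)|\le e^{\Lambda_1\beta n}\big(|V^{[q]}(x)|+C_q\beta^q\big).
\end{equation}

\emph{Step 3: a balanced order escapes.} Let $a=\Lambda_1K+m+1$ and fix an integer $q>a$. At time $\tb(x)\le KT$, the best order has $|V^{[q]}|\ge|\Gamma^{[q]}|\ge c_0/2$ by \eqref{levels}. So \eqref{gron} gives $|V^{[q]}(x)|\ge c\beta^{\Lambda_1K}$.

The operator $\beta^j\cD_{i_1}\cdots\cD_{i_j}$ is a signed sum of $2^j$ products of at most $j$ operators $\cK_i$. By \eqref{trunc}, some word $w$ of length at most $m$ satisfies
\[
|\Gamma^{[q]}(F_w(x))|\ge c\beta^{\Lambda_1K+m}\ge\beta^a.
\]
Follow $w$ by $1,\dots,N,1,\dots,N,\dots$. While the iterates stay in $U$, \eqref{expand} multiplies $|\Gamma^{[q]}|$ by at least $1+\beta N\gamma/3$ per epoch. Since $|\Gamma^{[q]}|\le1$ on $U$, they leave $U$ within $4aT/\gamma$ steps.

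By Lemma \ref{lem:bal}(ii) and (iii), this order is $\theta$-balanced for any fixed $\theta$. By Lemma \ref{lem:box} it escapes before it leaves $U$, so $N_1(x)\le4aT/\gamma$. Theorem \ref{thm:det} with $\delta=1$ gives $\tau\le(4a/\gamma+1)T$ w.h.p.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lie}}
\begin{proof}
Work in a chart with $p=0$ and $A_0=Db(0)$ diagonal, and cut off $G$. Let $W$ be the ball of radius $\rho$, with $\rho$ small depending on $\delta$. Put $K=m/(2\mu)+\delta$ and $n_1=\lfloor(K-\delta/2)T\rfloor$.

\emph{Step 1: words that realize brackets.} A \emph{run} is one letter repeated $\lceil\beta^{-1/2}\rceil$ times. If $w$ is a fixed concatenation of runs, then $F_w=\id+\beta^{1/2}(g_w+o(1))$, where $g_w$ is the sum of the corresponding fields. Here and in the rest of this step, $o(1)$ holds in every $C^r$ norm.

Call a vector field $Y$ \emph{$k$-realizable} if two such words of equal length satisfy
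\[
F_w-F_{w'}=\beta^{k/2}(Y+o(1)).
\]
Each $g_z-g_{z'}$ is $1$-realizable. Suppose $w,w'$ realize $Y$ at level $k$, and let $w''$ be empty or a run. Put $E=F_w\circ F_{w'}^{-1}=\id+\beta^{k/2}(Y+o(1))$ and $S=F_{w'}\circ F_{w''}$. With $g=g_{w'}+g_{w''}$,
\[
F_{ww''w'}-F_{w'w''w}=(S\circ E-E\circ S)\circ F_{w'}=\beta^{(k+1)/2}\big(Dg\,Y-DY\,g+o(1)\big).
\]
Subtracting the two choices of $w''$ shows that $[g_z,Y]$ lies in the span of the $(k+1)$-realizable fields.

Now $[g_z,g_{z'}]=[g_z,g_{z'}-g_z]$ and $g_z(0)=\EE(g_z-g_\zeta)(0)$. So the value at $0$ of every bracket of length $m$ is in the span of the values of $m$-realizable fields. We can thus fix $w,w'$ realizing, at level $m$, a field $Y$ such that $Y(0)$ has a nonzero component in the $\mu$-eigenspace of $A_0$.

\emph{Step 2: some balanced order leaves $2W$ by time $n_1$.} Fix any $\theta$, and let $\omega$ be $\theta/2$-balanced. Then $w\omega$ and $w'\omega$ are $\theta$-balanced. Suppose both stay in $2W$ up to time $n_1$. Let $\Delta_j$ be the difference of their iterates at time $|w|+j\ell_0$. The same maps act on both after time $|w|$, so the $C^1$ bound in Lemma \ref{lem:bal}(iv) gives
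\[
\Delta_0=\beta^{m/2}(Y(0)+O(\rho)),\qquad\Delta_{j+1}=(e^{A_0}+O(\rho))\Delta_j.
\]
Split $\Delta=\Delta^++\Delta^-$ along the eigenvalues of $A_0$ that are $\ge\mu$ and $<\mu$. For a constant $C_1$ depending only on $Y(0)$, the cone $|\Delta^-|\le C_1|\Delta^+|$ contains $\Delta_0$. For small $\rho$ it is invariant, and in it $|\Delta_{j+1}^+|\ge e^{\mu-C\rho}|\Delta_j^+|$. If $(\mu-C\rho)(K-\delta/2)>m/2$, the difference exceeds the diameter of $2W$ before time $n_1$. This is a contradiction.

\emph{Step 3: the random order leaves $W$.} Let $\gamma$ be the smallest positive eigenvalue of $A_0$. Apply Theorem \ref{thm:onset} with $\eps\le1/30$ and $7\eps/\gamma<\delta/2$. If $n^*\ge n_1$, then Step 2 and part (i) show that every $\theta$-balanced order leaves $W$ by time $n_1$.

Otherwise, take two independent copies of SGD from $x$. With probability at least $1-\beta^\kappa-2\beta$, both orders are balanced and the iterates are more than $\beta^{3\eps}$ apart at time $n^*$. Suppose that on this event both copies stay in $W$ up to time $KT$.

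Let $\Delta_j$ now be their difference at time $n^*+j\ell_0$, for $j\ge-\lfloor n^*/\ell_0\rfloor$. The first of these is $O(\beta^{2/5})$, and
\[
\Delta_{j+1}=(e^{A_0}+O(\rho))\Delta_j+O(\beta^{2/5}).
\]
Split $\Delta$ along the positive and the nonpositive eigenvalues. For small $\rho$, the number $d_j=|\Delta_j^-|-|\Delta_j^+|$ satisfies $d_{j+1}\le(1+C\rho)d_j+C\beta^{2/5}$. If $C\rho K<1/10$, it follows that $d_j\le\beta^{1/4}$ throughout.

Hence $|\Delta_0^+|\ge\beta^{3\eps}/3$, and inductively $|\Delta_{j+1}^+|\ge e^{\gamma/2}|\Delta_j^+|$ for $j\ge0$. The difference exceeds the diameter of $W$ within $7\eps T/\gamma$ further steps, a contradiction. By independence, the probability that one copy stays in $W$ up to time $KT$ is at most $(\beta^\kappa+2\beta)^{1/2}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:global}}
\begin{proof}
By Lemma \ref{lem:bal}(iv), a balanced order increases $f$ by at most $o(1)$ over $O(T)$ steps. It also enters any fixed neighborhood of the critical set within $O(1/\beta)$ steps, because outside that neighborhood $f$ drops by a constant in each unit of time.

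The critical points outside $O$ form a compact set of strict saddles. Suppose each has a neighborhood from which, w.h.p., $f$ drops by a positive constant within $O(T)$ steps. Take a finite subcover and apply the strong Markov property. Since $f$ is bounded, SGD enters $O$ after a bounded number of such drops. So it suffices to find these neighborhoods.

(i) Let $W$ be given by Theorem \ref{thm:lie} with $\delta=1$, and normalize $f(p)=0$. Shrink $W$ so that $|f|^\alpha\le C|\nabla f|$ on it, for some $\alpha\in[1/2,1)$. This is the \L ojasiewicz inequality \cite{loj} for analytic $f$, and it holds with $\alpha=1/2$ for Morse--Bott $f$.

Start in $W/2$, and stop at the first multiple $j_1\ell_0$ of $\ell_0$ at or after the exit from $W$. W.h.p.\ the order is balanced and $j_1=O(L)$. Let $f_j$ and $a_j$ be the values of $f$ and $|\nabla f|$ at $X_{j\ell_0}$, and let $\Theta(t)=\operatorname{sign}(t)|t|^{1-\alpha}$. During the $j$th unit of time the iterate moves by at most $C(a_j+\beta^{2/5})$.

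If $a_j\ge\beta^{1/6}$, then $ca_j^2\le f_j-f_{j+1}\le Ca_j^2$, and $|f_j|,|f_{j+1}|\le Ca_j^{1/\alpha}$. So $\Theta(f_j)-\Theta(f_{j+1})\ge ca_j$. The other values of $j$ contribute $o(1)$ in total, both to the displacement and to the variation of $\Theta(f_j)$. The exit requires a displacement of half the radius of $W$. Hence $\Theta(f_0)-\Theta(f_{j_1})\ge c$, and $f$ drops by a constant.

(ii) If the condition on $\tb$ holds, apply Theorem \ref{thm:best} on $U'\cap\{f>f(p)-\eta/2\}$. Conversely, suppose SGD converges globally, and choose $O$ disjoint from $U$. From each $x\in U'$, some balanced order then leaves $U$ within $CT$ steps. Lemma \ref{lem:box} gives $\tb(x)\le CT$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oja}}
\begin{proof}
The spaces $V_k$ stabilize by $k=d-1$, at a subspace invariant under all updates. If $m_1=\infty$, this subspace is orthogonal to $e_1$.

A subspace $V$ is invariant under every $zz^\top$ exactly when $\cZ\subset V\cup V^\perp$. So indecomposable data have $V_{d-1}=\RR^d$ for every start. For decomposable data, $e_1$ lies in $V$ or $V^\perp$ because $\lambda_1$ is simple. A start in the other subspace has $m_1=\infty$.

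Let $\xi_n=(I+\beta Z_nZ_n^\top)\xi_{n-1}$ with $\xi_0=v^{(0)}$, and consider $\ell_0\le n\le KT$. Put $S=I+\beta\Sigma$ and $A_j=Z_jZ_j^\top-\Sigma$. Then $\xi_n=\sum_k\xi_{n,k}$, where
\begin{equation}\label{chaos}
\xi_{n,k}=\beta^k\sum_{n_1<\dots<n_k\le n}S^{n-n_k}A_{n_k}S^{n_k-n_{k-1}-1}\cdots A_{n_1}S^{n_1-1}v^{(0)}.
\end{equation}
All summands are orthogonal in $L^2$.

\emph{Upper bounds.} Every intermediate vector in \eqref{chaos} lies in $V_k$. Let $\lambda^{(k)}$ be the top eigenvalue of $\Sigma|_{V_k}$. Then $\EE\|\xi_{n,k}\|^2\le(C\beta L)^ke^{2\lambda^{(k)}\beta n}$. Since $e_1\perp V_k$ for $k<m_1$, summing over $k$ gives
\begin{equation}\label{up}
\EE\|\xi_n\|^2\le CL^d\max_i\beta^{m_i}e^{2\lambda_i\beta n},\qquad\EE\langle e_1,\xi_n\rangle^2\le CL^d\beta^{m_1}e^{2\lambda_1\beta n}.
\end{equation}

\emph{Lower bounds.} Let $k=m_i<\infty$, and let $e\in V_k$ be a unit eigenvector for $\lambda_i$. Then $e\perp V_{k-1}$, where $V_{-1}=0$. By Riemann sums, $\beta^{-k}\EE\langle e,\xi_{\ell_0,k}\rangle^2$ converges to
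\[
I_k(e,v^{(0)})=\int_{s_0+\dots+s_k=1,\ s_j\ge0}\EE\big\langle e,\exp(s_k\Sigma)A_k\cdots\exp(s_1\Sigma)A_1\exp(s_0\Sigma)v^{(0)}\big\rangle^2\,ds.
\]
Suppose this were zero. The factor $\exp(s_k\Sigma)$ acts on $e$ as a scalar, so we may remove it and differentiate freely in $s_0,\dots,s_{k-1}$. This shows that $e$ is orthogonal to every vector
\[
\Sigma^{j_k}(z_kz_k^\top-\Sigma)\cdots\Sigma^{j_1}(z_1z_1^\top-\Sigma)\Sigma^{j_0}v^{(0)},\qquad z_1,\dots,z_k\in\cZ.
\]
These vectors and $V_{k-1}$ span $V_k$, a contradiction. Since $\EE\langle e,\xi_{n+1}\rangle^2\ge(1+\beta\lambda_i)^2\EE\langle e,\xi_n\rangle^2$, we get
\begin{equation}\label{low}
\EE\langle e,\xi_n\rangle^2\ge c(v^{(0)})\,\beta^{m_i}e^{2\lambda_i\beta n}.
\end{equation}
For indecomposable data, $\sum_{k<d}I_k(e_1,\cdot)$ is a positive definite quadratic form. In that case $\EE\langle e_1,\xi_n\rangle^2\ge c\beta^{d-1}$ uniformly in $v^{(0)}$.

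\emph{Typical values.} Take $\sigma=1/20$ and divide $[1,n]$ into blocks. Truncate \eqref{chaos} at a large fixed $k=D$. In an eigenbasis, the coefficients are finite sums of exponentials in the $\beta n_j$, whose exponents vary by $O(h)$ within blocks. Replace them by Taylor polynomials of a large fixed degree $R$. This gives $Q\in\cP(D,R)$ with $\|\langle e,\xi_n\rangle-Q\|_2\le\beta^d$. By the lower bounds and Lemma \ref{lem:poly}(iii), for fixed $\delta>0$,
\begin{equation}\label{typ}
\PP\big(|\langle e,\xi_n\rangle|\le\delta\|\langle e,\xi_n\rangle\|_2\big)\le C\delta^{1/D}+o(1).
\end{equation}
For indecomposable data and $e=e_1$, this is uniform in $v^{(0)}$.

\emph{Conclusion.} If $t<t_1$, some $i$ has $2\lambda_it-m_i>2\lambda_1t-m_1$. Then \eqref{up}--\eqref{typ} give $\langle e_1,\xi_n\rangle/\|\xi_n\|\to0$ in probability.

For the remaining claims, let $a_n=\EE\langle e_1,\xi_n\rangle^2$, $a_n'=\EE\|\xi_n\|^2-a_n$ and $r_n=a_n'/a_n$. By \eqref{typ} and Markov's inequality, $\tan^2\angle(v^{(n)},e_1)=O_\PP(r_n)$. We have
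\[
a_{n+1}\ge(1+\beta\lambda_1)^2a_n,\qquad a_{n+1}'\le(1+\beta\lambda_2)^2a_n'+C\beta^2(a_n+a_n').
\]
Hence, for $\ell_0\le n_0\le n\le KT$,
\[
r_n\le C\big(\beta+r_{n_0}e^{-2(\lambda_1-\lambda_2)\beta(n-n_0)}\big).
\]
For (i), take $n_0=\max(\ell_0,\lceil t_1T\rceil)$. Then \eqref{up} and \eqref{low} give $r_{n_0}=O(L^d)$, so $r_n\to0$ when $t>t_1$. For (ii), take $n_0=\ell_0$, where $r_{n_0}\le C\beta^{1-d}$.
\end{proof}

\section{Miscellaneous}\label{app:misc}
\paragraph{The slowest cold start.}
Fix distinct positive $\lambda_i$, and arrange the indices on the path $2,3,\dots,d,1$. With probability $1/2$, let $Z=a(\pm e_i\pm e_j)$ for a uniformly chosen edge $\{i,j\}$. Otherwise let $Z=\pm c_ie_i$ for a uniformly chosen $i$. All signs are independent and symmetric. For small $a$ we can choose the $c_i$ so that $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The samples are bounded and centered, as in \cite{lwlz}.

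From $v^{(0)}=e_2$, the space $V_k$ is spanned by the first $k+1$ vertices of the path. So $m_2=0$, $m_1=d-1$ and
\[
t_1=\frac{d-1}{2(\lambda_1-\lambda_2)}.
\]
The stepsize $\beta=\log n/((\lambda_1-\lambda_2)n)$ has $n/T\to1/(\lambda_1-\lambda_2)$. This is less than $t_1$ when $d\ge4$, so the overlap tends to $0$.

\paragraph{Sharpness of Theorem \ref{thm:lie}.}
In this example the matrices $zz^\top$ span $e_ie_j^\top+e_je_i^\top$ for each edge. The nested commutator along the path is $\pm e_1e_2^\top\pm e_2e_1^\top$. The map sending a matrix $A$ to the field $Av-\langle v,Av\rangle v$ preserves brackets up to sign. So the hypothesis holds at $e_2$ with $m=d-1$ and $\mu=\lambda_1-\lambda_2$, and $t_1=m/(2\mu)$.

Along the flow, $v_1^2$ is nondecreasing and $\sum_{i\ge3}v_i^2/v_2^2$ is nonincreasing. By Lemma \ref{lem:bal}(iv) and Theorem \ref{thm:oja}(i), for every $t<t_1$ the iterates stay within $o(1)$ of $e_2$ up to time $tT$, with probability tending to one.

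\paragraph{Sharpness of Theorem \ref{thm:best}.}
For the two losses $f_\pm(u)=-u^2/2\pm u$ and $x=0$, repeating one sample escapes in $O(1/\beta)$ steps. SGD has $\EE u_n^2\le\beta e^{2\beta n}$, so by Doob's inequality it needs at least $(1/2-o(1))T$ steps. Thus $K+1$ cannot be replaced by $K$.

To see that analyticity is needed, let $\chi(s)=e^{-1/s^2}$ with $\chi(0)=0$, and take
\[
f_\pm(s,u)=\tfrac12s^2\pm s-\tfrac12u^2-u\chi(s),\qquad x=(0,0).
\]
Repeat one sample for $c/\beta$ steps, with $c$ small, and then alternate. The first stage makes $u$ at least a positive constant, so this order escapes in $O(1/\beta)$ steps. On a balanced order, induction gives $|s_n|\le\beta^{1/3}$ and $0\le u_n\le e^{\beta n}\exp(-\beta^{-2/3})$ for $n\le KT$. So for every fixed $K$, w.h.p.\ SGD does not escape within $KT$ steps.

\end{document}
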